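# A Tight Pilot–Antenna Trade-off for Blind Over-the-Air q-QAM Aggregation under Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many antennas an edge server needs to compute the sum of $K$ simultaneously transmitted $q$-QAM symbols under i.i.d. Rayleigh fading. The devices have no channel knowledge, and the server observes $m$ noiseless pilot slots. For one common pilot, Razavikia, Barros da Silva Júnior and Fischione stated a sufficient number of order $K^4q\,\epsilon^{-2}\ln(K/\delta)$ at unit noise level, where $\epsilon$ is the tolerance and $\delta$ the failure probability. Let $V$ be the peak received power, $t=\max\{1,\epsilon\}$ and $L=\ln(1/\delta)$. For $K\ge150$, $m\le K/2$, $\delta\le1/4$ and $\epsilon\le K\sqrt q/1500$, we prove that the worst-case requirement, minimized over all fixed pilot matrices and all receivers, is within universal constant factors of
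$$\frac{KV}{m+t}\Big[\frac Lt+\ln\Big(1+\frac{mL}{t^2}\Big)\Big].$$
For exact recovery with $m/K\to0$ and $m/\delta\to\infty$, it equals $(4+o(1))(KV/m)\ln(m/\delta)$. Shared pilots, least squares and rounding attain these bounds. For large $K$ and noise power $O(Kq)$, no other $q$-point constellations improve the order for exact recovery, even with uniformly random data.

## I. Introduction

In federated edge learning, a server repeatedly averages updates computed by many devices. Over-the-air computation lets the devices transmit together, so that the channel performs the addition. Under fading, however, each summand arrives multiplied by an unknown coefficient. Blind schemes leave this problem to the server, which uses an antenna array and a small amount of channel state information (CSI).

The size of that array is a central cost of blind aggregation. For digital modulation, the main theorem of [1] gives a sufficient number of antennas for one combiner and one common pilot. It leaves open how many antennas are necessary, and whether additional pilots or other constellations help. This paper addresses these questions.

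### A. Literature Review

Amiri et al. [2] analyzed blind aggregation with a server that knows only the sum of the channel vectors. Wei et al. [3] studied the same principle and compared it with a Cramér–Rao bound for a known channel matrix. Variance calculations of this kind already give, through Chebyshev's inequality, a sufficient order $K^2q/\epsilon^2$ for one pilot at constant noise level and failure probability. Becirovic et al. [4] compared the common pilot with orthogonal pilots followed by zero forcing.

Razavikia et al. [1] combined the sum-channel receiver with the QAM code of [8]. For transmitted symbols $x_k$ and noise-to-fading amplitude ratio $\sigma$, their Theorem 1 states that the error in the sum is at most $\epsilon$ with probability at least $1-\delta$ when the number of antennas satisfies
$$N_r\ge\frac{8\gamma^2K^2}{\epsilon^2(1/\gamma+1/\sigma)^2}\ln\frac{6K}{\delta},\qquad\gamma=\sum_k|x_k|.\tag{1}$$
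The tutorial [5] presents a sufficient condition of the same kind. Qiao et al. [6] use a common pilot in a codebook-based digital scheme and upper-bound its mean squared error (MSE). Dahl and Larsson [7] report that sum-channel schemes perform poorly unless antennas outnumber devices. A pilot–antenna trade-off is known for the different task of activity detection [11]. We know of no earlier matching bounds for QAM summation over all pilot matrices and receivers.

Several of our tools are borrowed. Decoding integer combinations is the idea behind compute-and-forward [9] and integer forcing [10]. Lemma 1 is a Kashin–Tzafriri column selection bound, proved as in Youssef [12] by the barrier method of [13]. Lemma 3 adapts the second-moment calculations used in sparse testing [14], [15].

### B. Our Contribution

We replace (1) by matching upper and lower bounds. The main step is a reduction showing that, on a suitable family of inputs, any pilot design is no more informative than a Gaussian regression with a controlled signal-to-noise ratio. The results are as follows.

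- **Required number of antennas:** Theorem 1 gives the optimal order jointly in $K,q,\sigma,m,\epsilon$ and $\delta$, in the range stated in the abstract. For one pilot and $\sigma=1$, it removes a factor $K^2$ from (1), along with the $K$ inside the logarithm. For exact recovery at fixed $\delta$, using $m\ge 2$ pilots saves a further factor of order $m/\ln m$.
- **Sharp constant:** For $m=o(K)$, Theorem 2 identifies the leading constant for exact recovery as $m/\delta\to\infty$, and at fixed $\delta$ as $m/t^2\to\infty$.
- **Optimality of QAM:** For large $K$ and $m\le K/2$, Theorem 3 gives an exact-recovery converse for uniformly random data and arbitrary device-specific constellations. QAM matches its order when $\sigma^2=O(Kq)$.

### C. Organization of the Paper

Section II gives the model and Section III the transceiver. Section IV states the results, Section V evaluates them in an example, and Section VI concludes. The main proofs are in the Appendix.

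### D. Notations

We write $[K]=\{1,\dots,K\}$, and $\|\cdot\|$ for the Euclidean or operator norm. The weight of a binary vector $\mathbf b$ is $|\mathbf b|$. A $\mathcal{CN}(0,v)$ variable has $\mathbb E|z|^2=v$, and $Q$ is the standard normal tail function. The letters $c,C$ denote positive universal constants that may change between lines.

## II. System Model

### A. Learning Model

There are $K$ devices training a model with $N$ parameters for $T$ rounds. In each round, device $k$ quantizes each gradient coordinate on a common uniform grid, obtaining a label $g_k\in\{0,\dots,q-1\}$. Here $q\ge4$ is a power of four. The server needs $\sum_kg_k$ for every coordinate. We treat one coordinate until Section IV-C.

### B. Communication Model

Device $k$ sends one symbol $x_k\in\mathbb C$. After normalizing by the fading amplitude and the common transmit gain, a server with $N_r$ antennas observes
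$$\mathbf A=\mathbf H\mathbf P,\qquad\mathbf y=\mathbf H\mathbf x+\mathbf z.\tag{2}$$
The matrix $\mathbf H\in\mathbb C^{N_r\times K}$ has i.i.d. $\mathcal{CN}(0,1)$ entries, and $\mathbf z\sim\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I)$ is independent of it. The pilot matrix $\mathbf P\in\mathbb C^{K\times m}$ is deterministic and known. The model of [1] is the case $m=1$, $\mathbf P=\mathbf 1$. The target is $s=\sum_kx_k$.

Let $\mathcal X_q$ be the centered square QAM constellation with unit spacing. Its peak energy and the peak received power are
$$E_q=\tfrac12(\sqrt q-1)^2\in[q/8,q/2],\qquad V=KE_q+\sigma^2.$$

**Definition 1.** $N_r^\star(m,\epsilon,\delta)$ is the least $N_r\ge1$ for which some $\mathbf P$ and some, possibly randomized, receiver $\hat s(\mathbf A,\mathbf y)$ satisfy $\Pr(|\hat s-s|>\epsilon)\le\delta$ for every $\mathbf x\in\mathcal X_q^K$.

The possible sums lie on a unit grid, so any $\epsilon<1/2$ amounts to exact recovery.

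## III. Encoding and Decoding

We keep the encoder of [1], [8]:
$$x_k=(g_k\bmod\sqrt q)+i\lfloor g_k/\sqrt q\rfloor-(1+i)(\sqrt q-1)/2.$$
It satisfies $\sum_kg_k=\operatorname{Re}s+\sqrt q\operatorname{Im}s+K(q-1)/2$.

Partition the devices into $m\le K$ nonempty groups of sizes $K_j\le\bar K:=\lceil K/m\rceil$. Let column $j$ of $\mathbf P$ be the indicator of group $j$, and let $S_j$ be the sum of that group's symbols. For $N_r\ge m$, the server computes
$$\tilde S_j=K_j\big[(\mathbf A^{\mathsf H}\mathbf A)^{-1}\mathbf A^{\mathsf H}\mathbf y\big]_j.\tag{3}$$
The *group receiver* rounds each $\tilde S_j$ to the nearest point of $K_j(1+i)/2+\mathbb Z[i]$, a grid containing $S_j$. It then adds the results. Rounding before adding keeps the small errors of the groups from accumulating.

## IV. Theoretical Analysis

### A. Error and MSE Analysis

**Proposition 1.** Let $\mathbf x\in\mathbb C^K$, $\nu=N_r-m+1\ge1$ and $v=\sigma^2+\|\mathbf x\|^2-\sum_j|S_j|^2/K_j$. Then
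$$(\tilde S_j-S_j)_{j\le m}\overset d=\big(\sqrt{K_jv/\Gamma}\,\zeta_j\big)_{j\le m},$$
where $\Gamma\sim\mathrm{Gamma}(\nu,1)$ and $\zeta_j\sim\mathcal{CN}(0,1)$ are all independent. The MSE of $\tilde S_j$ is $K_jv/(\nu-1)$ for $\nu\ge2$. For $v>0$,
$$\Pr(|\tilde S_j-S_j|>\epsilon)=\Big(1+\frac{\epsilon^2}{K_jv}\Big)^{-\nu}.\tag{4}$$

For unrestricted symbols and a common pilot, this gives the exact requirement.

**Proposition 2.** Let $\mathbf P=\mathbf 1$, $\epsilon>0$, $0<\delta<1$, and fix a positive $v\ge\sigma^2$. Some receiver has failure probability at most $\delta$ for all $\mathbf x\in\mathbb C^K$ with $\sigma^2+\sum_k|x_k-s/K|^2\le v$, where $K\ge2$, if and only if
$$N_r\ge\frac{\ln(1/\delta)}{\ln(1+\epsilon^2/(Kv))}.\tag{5}$$

*Proofs.* See Appendix A. ∎

For QAM inputs, $v\le V$. Applying (4) at $\epsilon=1/2$, a union bound, and $1/\ln(1+x)\le1+1/x$, we find that the group receiver recovers $s$ exactly with probability at least $1-\delta$ whenever $\nu\ge(4\bar KV+1)\ln(m/\delta)$. Hence, for all $m\le K$,
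$$N_r^\star(m,0,\delta)\le m+(4\bar KV+1)\ln(m/\delta).\tag{6}$$

### B. Number of Antennas

Put $t=\max\{1,\epsilon\}$, $L=\ln(1/\delta)$ and
$$\Phi=\frac1{m+t}\Big[\frac Lt+\ln\Big(1+\frac{mL}{t^2}\Big)\Big].$$

**Theorem 1.** There are universal constants $c,C>0$ such that, for all $K\ge150$, $1\le m\le K/2$, $\sigma\ge0$, $0<\delta\le1/4$ and $0\le\epsilon\le K\sqrt q/1500$,
$$cKV\Phi\le N_r^\star(m,\epsilon,\delta)\le CKV\Phi.$$

*Proof.* See Appendix B. ∎

At fixed $\delta$, the order is $(KV/m)\ln(1+m/t^2)$. Additional pilots therefore save more than a constant factor exactly when $m/t^2\to\infty$.

**Theorem 2.** Consider any sequence of parameters with $m/K\to0$ and $0<\delta\le1/4$.

(a) If $\epsilon<1/2$ and $m/\delta\to\infty$, then $\displaystyle N_r^\star=(4+o(1))\frac{KV}m\ln\frac m\delta$.

(b) If $\delta$ is fixed and $m/t^2\to\infty$, then $\displaystyle N_r^\star=(4+o(1))\frac{KV}m\ln\frac m{t^2}$.

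*Proof.* See Appendix C. ∎

The cost of exact recovery persists for other constellations and for typical data.

**Theorem 3.** There are universal constants $c,K_0>0$ with the following property. Let $K\ge K_0$, $1\le m\le K/2$, $\sigma\ge0$ and $0<\delta\le1/4$. Let the labels be independent and uniform, and let $x_k=\mathscr E_k(g_k)$ for arbitrary injective maps $\mathscr E_k$ into $\mathbb C$. If some pilot matrix and receiver recover $\sum_kg_k$ with probability at least $1-\delta$, then
$$N_r\ge c\,\frac{K^2q}m\ln\frac m\delta.$$

*Proof.* See Appendix D. ∎

Theorem 3 imposes no power constraint. By conditioning, it also covers random pilots independent of the data and channels. The bound (6) matches it when $\sigma^2=O(Kq)$.

**Remark 1.** The right side of (1) tends to zero as $\sigma\to0$, whereas the lower bound in Theorem 1 remains of order $K^2qL/t^2$ for $m=1$. Thus (1), as printed, cannot hold at all noise levels. Our comparisons use $\sigma=1$, the value at which [1] tests it. There its worst-case order is $K^4q\,\epsilon^{-2}\ln(K/\delta)$.

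**Remark 2.** Suppose the entries of $\mathbf A$ carry independent $\mathcal{CN}(0,\tau^2)$ noise. The lower bounds persist, since the server could add this noise itself. The proof of Proposition 1 is unchanged if $K_j$ is replaced by $K_j+\tau^2$ there and in (3). Hence Theorem 1 also holds for $\tau^2\le K/m$, and Theorem 2 for $\tau^2=o(K/m)$.

### C. Consequence for Convergence

**Proposition 3.** Suppose each of the $NT$ transmissions follows (2), with channels and noise independent of the data and of the training algorithm's randomness. If
$$N_r\ge m+(4\bar KV+1)\ln(mNT/\delta),$$
then, with probability at least $1-\delta$, training with the group receiver produces the same iterates as quantized training over an error-free link.

*Proof.* The symbols of the error-free run are independent of the channels and noise. By the argument for (6) and a union bound, all $NT$ of their sums are decoded correctly with probability at least $1-\delta$. On this event the two runs agree, by induction on the round. ∎

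## V. Numerical Example

Take $K=200$, $q=4$, $\sigma=1$ and $\delta=0.01$, so that $V=101$. The table evaluates the closed-form sufficient conditions for exact recovery. No simulation is involved.

| Condition | Pilots | Antennas (approx.) |
|---|---|---|
| (1), with $\epsilon=1/2$ | 1 | $3.0\times10^{11}$ |
| (6) | 1 | $3.7\times10^5$ |
| (6) | 10 | $5.6\times10^4$ |
| (6) | 100 | $7.6\times10^3$ |

Exact recovery remains expensive. Theorems 1–3 show that its scaling is a property of the model rather than of our receiver.

## VI. Conclusion

For up to $K/2$ pilots, we determined the order of the antenna requirement of blind QAM aggregation, and we found its leading constant in two regimes. The converses concern equal-gain i.i.d. Rayleigh fading and one data symbol at a time. They do not cover $m>K/2$, coding across slots, or joint decoding of several data symbols that share a channel realization.

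## Appendix

### A. Proofs of Propositions 1 and 2

The rows of $(\mathbf A,\mathbf y)$ are i.i.d. circular Gaussian vectors. Within a row, the pilot entries $a_j$ are independent with variances $K_j$, and $\mathbb E[\bar a_jy]=S_j$. Gaussian regression gives
$$\mathbf y=\mathbf A\,(S_j/K_j)_j+\mathbf n,$$
where $\mathbf n\sim\mathcal{CN}(\mathbf 0,v\mathbf I)$ is independent of $\mathbf A$. Let $\mathbf G=\mathbf A\operatorname{diag}(K_j^{-1/2})$ and $\mathbf e=(\mathbf G^{\mathsf H}\mathbf G)^{-1}\mathbf G^{\mathsf H}\mathbf n$. Then $\tilde S_j-S_j=\sqrt{K_j}\,e_j$.

For a unit vector $\mathbf u$, the conditional law of $\mathbf u^{\mathsf H}\mathbf e$ is $\mathcal{CN}(0,v\,\mathbf u^{\mathsf H}(\mathbf G^{\mathsf H}\mathbf G)^{-1}\mathbf u)$. By unitary invariance, the reciprocal of this quadratic form is distributed as the squared distance from the first column of $\mathbf G$ to the span of the others. That law is $\mathrm{Gamma}(\nu,1)$. The Cramér–Wold theorem gives $\mathbf e\overset d=\sqrt{v/\Gamma}\,\boldsymbol\zeta$. The remaining claims of Proposition 1 follow from $\mathbb Ee^{-u\Gamma}=(1+u)^{-\nu}$ and $\mathbb E\Gamma^{-1}=1/(\nu-1)$.

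Sufficiency in Proposition 2 follows from (4). For necessity, fix $\mathbf x^\perp\perp\mathbf 1$ with $\sigma^2+\|\mathbf x^\perp\|^2=v$. Let $\mathbf x=\mathbf x^\perp+s\mathbf 1/K$ with $s\sim\mathcal{CN}(0,M)$. The posterior of $s$ is circular Gaussian with inverse variance $1/M+\Gamma/(Kv)$, where $\Gamma=\|\mathbf A\|^2/K$. The most probable disc of radius $\epsilon$ is centered at the posterior mean. Every receiver therefore fails with probability at least $e^{-\epsilon^2/M}(1+\epsilon^2/(Kv))^{-N_r}$. Let $M\to\infty$. ∎

### B. Proof of Theorem 1

**Upper bound.** We use $L>1$, $\bar K\le2K/m$, $m\le KV/m$ and $t^2\le KV$.

*Case 1: $\epsilon<1$.* Here $\Phi\ge(L+\ln m)/(2m)$, so (6) suffices.

*Case 2: $\epsilon\ge1$, and $t\ge m$ or $t^2\ge mL$.* Here $\Phi\ge L/(2t^2)$, using $\ln(1+x)\ge x/2$ on $[0,1]$ in the second alternative. Use one pilot and no rounding. By (5), $N_r^\star\le1+L+KVL/t^2\le6KV\Phi$.

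*Case 3: $1\le\epsilon=t<m$ and $t^2<mL$.* Use the group receiver. Let $\mu\ge6$, and condition on a value $\Gamma\ge4\bar KV\mu$ in Proposition 1. After rounding, the $2m$ real and imaginary errors are independent symmetric integers. Each such error $\eta$ satisfies
$$\Pr(|\eta|\ge l)\le e^{-\mu(2l-1)^2}\le e^{-\mu l},\qquad l=1,2,\dots$$
We have $\cosh x-1\le x^2e^{|x|}/2$, and $\sum_{l\ge1}l^2y^l\le2y$ for $0\le y\le e^{-3}$. Therefore
$$\mathbb E\eta^2\le2e^{-\mu},\qquad\mathbb Ee^{u\eta}\le\exp(u^2e^{-\mu/2})\quad(|u|\le\mu/2).\tag{7}$$
Choose $\mu=\max\{24L/t,\,2\ln(48mL/t^2)\}\ge6$ and $u=12L/t$. Chernoff's bound, applied to both signs of the real and imaginary parts, bounds the conditional failure probability by
$$4\exp(-ut/2+mu^2e^{-\mu/2})\le4e^{-3L}\le\delta/2.$$
Take $\nu=\lceil8\bar KV\mu\rceil$. Since $t<m\le K/2$ and $V\ge K/2$, we have $\nu\ge384L$. The Gamma Chernoff bound gives $\Pr(\Gamma<\nu/2)\le(\sqrt e/2)^\nu\le\delta/2$. Thus $N_r^\star\le m+8\bar KV\mu\le CKV\Phi$.

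**Lower bound.** Let $\mathcal R(d,\kappa)$ be the experiment with parameter $\mathbf b\in\{0,1\}^d$ in which one observes
$$\mathbf X\in\mathbb R^{2N_r\times d},\qquad\mathbf Y=\sqrt\kappa\,\mathbf X\mathbf b+\mathbf Z.$$
All entries of $\mathbf X$ and $\mathbf Z$ are independent $\mathcal N(0,1)$ variables. The following lemmas are proved in Appendices E–G.

**Lemma 1.** Let $\mathbf u_1,\dots,\mathbf u_M\in\mathbb C^m$ satisfy $\sum_k\mathbf u_k\mathbf u_k^{\mathsf H}\preceq\mathbf I$. For $1\le d<M$, some set $J$ of size $d$ satisfies
$$\Big\|\sum_{k\in J}\mathbf u_k\mathbf u_k^{\mathsf H}\Big\|\le\beta:=\min\Big\{1,\frac{(\sqrt m+\sqrt d)^2}{M-d}\Big\}.$$
For $d=1$, one may instead take $\beta=m/M$.

**Lemma 2.** Let $\mathbf U$ have $K$ columns and orthonormal rows. Let $\mathbf x(\mathbf b)=\mathbf x_0+\mathbf D(\mathbf b-\frac12\mathbf 1)$ have the same norm for all $\mathbf b\in\{0,1\}^d$. Suppose $\rho>0$, $\|\mathbf U\mathbf D\|^2\le\rho$, $0<\theta<1$ and
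$$0<v_0\le\sigma^2+\|\mathbf x_0\|^2-\frac{\|\mathbf U\mathbf x_0\|^2}\theta-\frac{\rho d}{4(1-\theta)}.\tag{8}$$
Then a sample with the law of $(\mathbf H\mathbf U^{\mathsf H},\mathbf H\mathbf x(\mathbf b)+\mathbf z)$ can be generated, without knowing $\mathbf b$, from $\mathcal R(d,\kappa)$ with $\kappa=\rho/((1-\theta)v_0)$.

**Lemma 3.** Let $\kappa d\le1/5$, $1\le w\le d$ and $\delta\le1/4$. Suppose a test in $\mathcal R(d,\kappa)$ distinguishes $\mathbf b=\mathbf 0$ from every $\mathbf b$ of weight $w$, with all error probabilities at most $\delta$. Then
$$4N_r\kappa\ge\max\Big\{\frac L{2w},\ \ln\Big(1+\frac{dL}{2w^2}\Big)\Big\}.$$

*A family of QAM inputs.* Fix a pilot matrix and receiver satisfying Definition 1. Choose $\mathbf U\in\mathbb C^{m\times K}$ with orthonormal rows and $\operatorname{range}\mathbf P\subseteq\operatorname{range}\mathbf U^{\mathsf H}$. Then $\mathbf A$ is a function of $\mathbf H\mathbf U^{\mathsf H}$. For a size $d$ chosen below, apply Lemma 1 to the columns of $\mathbf U$ to obtain $J$ and $\beta\le1$. Set
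$$x_{0,k}=\pm\frac{i(\sqrt q-1)}2\quad(k\in J),\qquad x_{0,k}=\pm\frac{(1+i)(\sqrt q-1)}2\quad(k\notin J).$$
With independent random signs, $\mathbb E\|\mathbf U\mathbf x_0\|^2\le mE_q$. Fix signs for which $\|\mathbf U\mathbf x_0\|^2\le mE_q$.

Let $a\le\sqrt q-1$ be a positive odd integer, and let the columns of $\mathbf D$ be $a$ times the coordinate vectors indexed by $J$. All the vectors $\mathbf x(\mathbf b)$ lie in $\mathcal X_q^K$ and have equal norm. Their sums are $s_0+a|\mathbf b|$ for a known $s_0$. We have $\|\mathbf x_0\|^2\ge(K-d)E_q$, and we may take $\rho=a^2\beta\le2E_q$. Hence Lemma 2 applies whenever
$$0<v_0\le V-E_q\Big(d+\frac m\theta+\frac d{2(1-\theta)}\Big),\qquad\text{with }\kappa=\frac{a^2\beta}{(1-\theta)v_0}.\tag{9}$$

*Choice of parameters.* Put $d_0=\lfloor K/150\rfloor\ge K/300$. For $d\le d_0$, the values $\theta=2/3$ and $v_0=V/5$ satisfy (9). Then $\kappa=15a^2\beta/V\le30/K$, so $\kappa d\le1/5$. If $aw>2\epsilon$, the receiver yields a test as in Lemma 3.

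If $3t\le d_0$, choose $a=1$, $w=\lfloor2t\rfloor+1\le3t$ and $d=\min\{d_0,m+w\}$. Then $d\ge w$, $d\ge m/150$ and $\beta\le12(m+t)/K$. Lemma 3 gives
$$N_r\ge\frac{KV}{720(m+t)}\max\Big\{\frac L{6t},\ \ln\Big(1+\frac{mL}{2700t^2}\Big)\Big\}\ge cKV\Phi.$$

If $3t>d_0$, choose $w=d=d_0$, and let $a$ be the least odd integer exceeding $2\epsilon/d_0$. Since $2\epsilon/d_0\le0.4\sqrt q<\sqrt q-1$ and $\sqrt q-1$ is odd, this $a$ is admissible. Also $a\le2t/d_0+2\le8t/d_0$. Therefore
$$N_r\ge\frac L{8d_0\kappa}\ge\frac{d_0VL}{7680\,t^2}\ge cKV\Phi,$$
because $\ln(1+x)\le x$ implies $\Phi\le L/t^2$. ∎

### C. Proof of Theorem 2

**Upper bound.** We have $\bar K=(1+o(1))K/m$ and $m=o(KV/m)$. Thus (6) covers part (a), and part (b) when $\epsilon<1$.

For part (b) with $\epsilon\ge1$, take $\mu=\ln(8m/(t^2\delta))\to\infty$. By (7) and Chebyshev's inequality, the failure probability given $\Gamma\ge4\bar KV\mu$ is at most $4me^{-\mu}/t^2=\delta/2$. For any fixed $\xi>0$, taking $\nu=\lceil(4+\xi)\bar KV\mu\rceil$ makes $\Pr(\Gamma<4\bar KV\mu)\to0$. Let $\xi\downarrow0$.

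**Lower bound.** The next lemma is proved in Appendix H.

**Lemma 4.** In $\mathcal R(d,\kappa)$, let $\mathbf b$ be uniform, $\kappa d\le1/64$ and $\delta\le0.3$. Put
$$\omega=\max\{1,\sqrt{2N_r\kappa}+\tfrac12\},\qquad p=\frac{e^{-\omega^2/8}}{4\omega}.$$

(i) Suppose $f(\mathbf b)$ changes whenever a single bit is flipped. If it can be recovered with probability at least $1-\delta$, then $\omega>1$ and $dp\le6\delta$.

(ii) If $|\mathbf b|$ can be estimated within $t\ge1$ with probability at least $1-\delta$, then $dp\le250t^2$.

Let $R=m/\delta$ in part (a) and $R=m/t^2$ in part (b). Use the QAM family of Appendix B with
$$a=1,\qquad d=\lceil m/\ln R\rceil,\qquad\theta=\sqrt{m/K}.$$
Either $d=1$ or $d\le2m/\ln R$. In both cases Lemma 1 gives $\beta\le(1+o(1))m/K$. In (9) we may take $v_0=(1-o(1))V$. Hence $\kappa\le(1+o(1))m/(KV)$ and $\kappa d\to0$.

Apply Lemma 4(i) with $f(\mathbf b)=|\mathbf b|$ in part (a), and Lemma 4(ii) in part (b). Both give $4\omega e^{\omega^2/8}\ge R/(250\ln R)$. Therefore $2N_r\kappa\ge(8-o(1))\ln R$, which is the claimed lower bound. ∎

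### D. Proof of Theorem 3

*Pairing constellation points.* Let $\ell_k>0$ be the least side length of a closed axis-parallel square containing at least $q/2$ points of constellation $k$. Let $I$ consist of the $\lfloor K/4\rfloor$ devices with smallest $\ell_k$, and put $\ell=\max_{k\in I}\ell_k$.

For $k\in I$, divide such a square into $q/4$ equal square cells and pair points within cells. At most one point per cell remains unpaired. Thus at least $q/4$ points are paired, and partners have squared distance at most $8\ell^2/q$.

For $k\notin I$, each point has fewer than $q/2$ points, itself included, at distance below $\ell/2$. The graph joining points at distance at least $\ell/2$ therefore has minimum degree above $q/2$. By Dirac's theorem it has a Hamilton cycle, and hence a perfect matching. Fix one.

*Side information.* Reveal to the server the symbols outside $I$. For each device in $I$, reveal the pair containing its symbol, or the symbol itself if it is unpaired. Let $I'\subseteq I$ be the devices with paired symbols. Their remaining binary choices are independent and uniform. By Chebyshev's inequality, $|I'|\ge K/20$ with probability $1-O(1/K)$.

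Let $\mathbf c$ contain the pair midpoints on $I'$ and the revealed symbols elsewhere. Let $\mathcal W$ be spanned by the columns of $\mathbf P$ and the coordinate vectors indexed by $I$. Let $\mathbf r$ be the projection of $\mathbf c$ onto $\mathcal W^\perp$. It vanishes on $I$, and $\|\mathbf r\|$ is the distance from $\mathbf c_{I^c}$ to the range of the row submatrix $\mathbf P_{I^c}$.

Conditionally on the matched pairs outside $I$, we have $\mathbf c_{I^c}=\mathbf c'+\boldsymbol\Lambda\boldsymbol\xi$. Here $\boldsymbol\xi$ has independent uniform signs, and $\boldsymbol\Lambda$ is diagonal with entries of modulus at least $\ell/4$. Let $\boldsymbol\Pi$ project onto the orthogonal complement of $\operatorname{range}(\boldsymbol\Lambda^{-1}\mathbf P_{I^c})$, and put $\mathbf e=\boldsymbol\Pi\boldsymbol\Lambda^{-1}\mathbf c'$. Then
$$\|\mathbf r\|^2\ge\frac{\ell^2}{16}\|\boldsymbol\Pi\boldsymbol\xi+\mathbf e\|^2,\qquad\operatorname{tr}\boldsymbol\Pi\ge K/4.$$
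The last squared norm has mean $\operatorname{tr}\boldsymbol\Pi+\|\mathbf e\|^2$ and variance at most $2\operatorname{tr}\boldsymbol\Pi+4\|\mathbf e\|^2$. Hence $\|\mathbf r\|^2\ge K\ell^2/128$ with probability at least $1-64/K$.

For large $K_0$, the bounds on $|I'|$ and $\|\mathbf r\|$ hold together with probability at least $5/6$. Fix side information for which both hold and the conditional failure probability is at most $1.2\delta\le0.3$.

*Reduction.* Choose $\mathbf U$ with at most $m+1$ orthonormal rows such that $\operatorname{range}\mathbf U^{\mathsf H}$ lies in $\mathcal W$ and contains both $\operatorname{range}\mathbf P$ and $\mathbf c-\mathbf r$. Then $\mathbf U\mathbf r=\mathbf 0$. Given $\mathbf H\mathbf U^{\mathsf H}$, observing $\mathbf y$ is equivalent to observing $\mathbf y-\mathbf H(\mathbf c-\mathbf r)$.

Let $d=\lceil c_1m\rceil$ for a small universal $c_1$. Taking $K_0\ge2/c_1$ ensures $d\le c_1K$. Lemma 1, applied to the columns indexed by $I'$, gives $J\subset I'$ with $\beta\le\min\{1,Cm/K\}$. Fix the bits in $I'\setminus J$ so that the failure probability does not increase. The effective input is now
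$$\mathbf x_0+\mathbf D(\mathbf b-\tfrac12\mathbf 1),\qquad\mathbf x_0=\mathbf r+\mathbf o.$$
Here $\mathbf o$ holds the offsets from the midpoints on $I'\setminus J$, so $\|\mathbf o\|^2\le K\ell^2/8$. The columns of $\mathbf D$ are the coordinate vectors on $J$ multiplied by the pair differences. Since $\mathbf x_0$ vanishes on $J$, the input norm does not depend on $\mathbf b$.

Take $\rho=8\ell^2\beta/q\le2\ell^2$ and $\theta=64/65$. Since $\mathbf r\perp\mathbf o$ and $\|\mathbf U\mathbf x_0\|\le\|\mathbf o\|$, the right side of (8) is at least
$$\|\mathbf r\|^2-\frac{\|\mathbf o\|^2}{64}-\frac{65\ell^2d}2\ge\frac{K\ell^2}{256}=:v_0$$
for small $c_1$. Lemma 2 gives $\kappa=C\beta/(Kq)$. Thus $\kappa\le Cm/(K^2q)$, and $\kappa d\le1/64$ for small $c_1$.

The label sum changes whenever one bit is flipped. Lemma 4(i) gives $\omega>1$, so $2N_r\kappa\ge\omega^2/4$. It also gives $dp\le7.2\delta$, whence
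$$\ln\frac m\delta\le\frac{\omega^2}8+\ln\frac{29\omega}{c_1}\le C\omega^2\le C N_r\kappa.$$
The bound on $\kappa$ completes the proof. ∎

### E. Proof of Lemma 1

The bound $1$ holds for every $J$. The claim for $d=1$ follows from $\sum_k\|\mathbf u_k\|^2\le m$. For the remaining bound, put
$$\phi=\frac{(M-d)\sqrt m}{\sqrt m+\sqrt d},\qquad\frac1\Delta=M-d-\phi.$$
Start with $\mathbf B=\mathbf 0$ and $u=m/\phi$. We add one vector at a time and increase $u$ by $\Delta$, maintaining $\mathbf B\prec u\mathbf I$ and $\operatorname{tr}(u\mathbf I-\mathbf B)^{-1}\le\phi$.

Let $\mathbf R=((u+\Delta)\mathbf I-\mathbf B)^{-1}$ and $g=\operatorname{tr}(u\mathbf I-\mathbf B)^{-1}-\operatorname{tr}\mathbf R$. Diagonalizing $\mathbf B$ shows that $g\ge\Delta\operatorname{tr}\mathbf R^2>0$. The nonnegative numbers
$$f_k=\mathbf u_k^{\mathsf H}\mathbf R\mathbf u_k+\mathbf u_k^{\mathsf H}\mathbf R^2\mathbf u_k/g$$
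therefore sum to at most $\phi+1/\Delta=M-d$. More than $M-d$ indices are unused, so an unused index has $f_k<1$. For this index, $\mathbf B+\mathbf u_k\mathbf u_k^{\mathsf H}\prec(u+\Delta)\mathbf I$. By the Sherman–Morrison formula, the new trace is
$$\operatorname{tr}\mathbf R+\frac{\mathbf u_k^{\mathsf H}\mathbf R^2\mathbf u_k}{1-\mathbf u_k^{\mathsf H}\mathbf R\mathbf u_k}\le\operatorname{tr}\mathbf R+g\le\phi.$$
After $d$ steps, $u=m/\phi+d\Delta=(\sqrt m+\sqrt d)^2/(M-d)$. ∎

### F. Proof of Lemma 2

Put $\alpha=\sqrt{\rho/(1-\theta)}$ and $\alpha_0=\|\mathbf U\mathbf x_0\|/\sqrt\theta$. Combine pairs of rows of $(\mathbf X,\mathbf Y)$ as real and imaginary parts, then rescale and recenter. This gives a standard complex Gaussian matrix $\mathbf G\in\mathbb C^{N_r\times d}$ and the vector $\alpha\mathbf G(\mathbf b-\frac12\mathbf 1)+\mathbf n$, where $\mathbf n\sim\mathcal{CN}(\mathbf 0,v_0\mathbf I)$ is independent of $\mathbf G$.

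Draw an independent standard complex Gaussian column $\mathbf g_0$ and add $\alpha_0\mathbf g_0$ to this vector. Its entries now have variance $\alpha^2d/4+\alpha_0^2+v_0$. Averaging over $\mathbf b$ shows that the common value of $\|\mathbf x(\mathbf b)\|^2$ is at least $\|\mathbf x_0\|^2$. By (8), we can therefore add independent Gaussian noise to raise the variance to $\|\mathbf x(\mathbf b)\|^2+\sigma^2$. Call the result $\mathbf y'$.

Set $\mathbf B=[\mathbf U\mathbf D/\alpha,\ \mathbf U\mathbf x_0/\alpha_0]$, with last column zero if $\alpha_0=0$. Then $\mathbf B\mathbf B^{\mathsf H}\preceq(1-\theta)\mathbf I+\theta\mathbf I=\mathbf I$. With a fresh standard complex Gaussian matrix $\mathbf G'$, form
$$\mathbf A'=[\mathbf G,\mathbf g_0]\mathbf B^{\mathsf H}+\mathbf G'(\mathbf I-\mathbf B\mathbf B^{\mathsf H})^{1/2}.$$
No step uses knowledge of $\mathbf b$. The rows $(\mathbf a',y')$ are i.i.d. circular Gaussian, with
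$$\mathbb E[\mathbf a'^{\mathsf H}\mathbf a']=\mathbf I,\qquad\mathbb E[\mathbf a'^{\mathsf H}y']=\mathbf U\mathbf x(\mathbf b),\qquad\mathbb E|y'|^2=\|\mathbf x(\mathbf b)\|^2+\sigma^2.$$
These are exactly the row covariances of $(\mathbf H\mathbf U^{\mathsf H},\mathbf H\mathbf x(\mathbf b)+\mathbf z)$. ∎

### G. Proof of Lemma 3

Let $\Lambda$ be the likelihood ratio of the uniform mixture over vectors of weight $w$ against $\mathbf b=\mathbf 0$. Cauchy–Schwarz gives $(1-\delta)^2\le\delta\,\mathbb E_0\Lambda^2$. Since $(1-\delta)^2\ge9/16\ge\delta^{0.45}$, we have $\mathbb E_0\Lambda^2\ge e^{0.55L}$.

Let $\mathbf b,\mathbf b'$ be independent uniform vectors of weight $w$, and put $r=\mathbf b^{\mathsf T}\mathbf b'$, so that $\mathbb Er=w^2/d$. Integrating over $\mathbf Y$ and then $\mathbf X$ gives
$$\mathbb E_0\Lambda^2=\mathbb E\,e^{\kappa\langle\mathbf X\mathbf b,\mathbf X\mathbf b'\rangle}=\mathbb E\Big[\big((1-\kappa r)^2-\kappa^2w^2\big)^{-N_r}\Big].$$
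The second equality uses the independence of $\mathbf X(\mathbf b+\mathbf b')$ and $\mathbf X(\mathbf b-\mathbf b')$, whose entries have variances $2(w\pm r)$.

Put $\lambda=4N_r\kappa$. We have $2\kappa r+\kappa^2w^2\le1/2$ and $\kappa w^2\le\mathbb Er/5$. Using $(1-x)^{-1}\le e^{2x}$ on $[0,1/2]$ and then Jensen's inequality,
$$\mathbb E_0\Lambda^2\le e^{0.1\lambda\mathbb Er}\,\mathbb Ee^{\lambda r}\le(\mathbb Ee^{\lambda r})^{1.1}.$$
The expectation of a convex function of a sum sampled without replacement is at most its value with replacement [16, Theorem 4]. Thus $\mathbb Ee^{\lambda r}\le(1+\frac wd(e^\lambda-1))^w$. Combining the bounds yields
$$e^\lambda-1\ge\frac dw\big(e^{L/(2w)}-1\big).$$
The two claims follow from $d\ge w$ and $e^x-1\ge x$, respectively. ∎

### H. Proof of Lemma 4

For a standard real Gaussian matrix, $\Pr(\|\mathbf X\|>\sqrt{2N_r}+\sqrt d+u)\le e^{-u^2/2}$ [17, Theorem II.13]. Taking $u=3$ shows that $\sqrt\kappa\|\mathbf X\|\le\omega$ with probability at least $0.988$. Fix such an $\mathbf X$ whose conditional failure probability is at most $\delta/0.988<0.304$.

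Let $\mathbf F=\sqrt\kappa\mathbf X/\omega$ and $\mathbf W=\omega(\mathbf b-\frac12\mathbf 1)+\mathcal N(\mathbf 0,\mathbf I_d)$. With independent standard Gaussian $\mathbf Z'$, the vector
$$\mathbf F(\mathbf W+\tfrac\omega2\mathbf 1)+(\mathbf I-\mathbf F\mathbf F^{\mathsf T})^{1/2}\mathbf Z'$$
has the law of $\mathbf Y$ given $\mathbf b$ and $\mathbf X$. The same performance is therefore attainable from $\mathbf W$.

Given $\mathbf W$, the bits are independent with log-odds $\omega W_j$. Call $j$ *ambiguous* if $|W_j|\le1/(2\omega)$. Both values of an ambiguous bit have posterior probability at least $0.377$. The indices are ambiguous independently, each with probability at least
$$\frac1{\omega\sqrt{2\pi}}\exp\Big(-\frac12\Big(\frac\omega2+\frac1{2\omega}\Big)^2\Big)\ge p.$$

(i) Even if all bits but one are revealed, the failure probability is at least $Q(\omega/2)$. Since $Q(1/2)>0.308$, we get $\omega>1$. If some bit is ambiguous, revealing all the others leaves a conditional failure probability of at least $0.377$. Hence $1-e^{-dp}\le2.7\delta\le0.81$. Since $-\ln(1-x)\le2.1x$ on $[0,0.81]$, it follows that $dp\le6\delta$.

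(ii) Suppose $dp>250t^2$. By Chebyshev's inequality, at least $125t^2$ bits are ambiguous, except with probability $4/250$. In that case the posterior variance $\varsigma^2$ of $|\mathbf b|$ is at least $25t^2$. By the Berry–Esseen theorem, the distribution function of a sum of independent Bernoulli variables differs from its normal approximation by at most $1/\varsigma$. Every interval of length $2t$ then has posterior probability at most $(2t/\sqrt{2\pi}+2)/\varsigma\le0.6$. The success probability is at most $0.616<1-0.304$, a contradiction. ∎
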